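\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\R}{\mathbb R}
\newcommand{\mb}{\mathbf}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Leverage thresholds for measuring heteroscedasticity]{Sharp leverage thresholds for measuring heteroscedasticity in fixed design regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Heteroscedasticity, coefficient of variation, fixed design, leverage, high-dimensional regression, minimax risk}

\begin{abstract}
We study what can be learned about the error variances of a linear regression with unrestricted coefficients and an arbitrary fixed design whose leverages are at most $h$. The number of covariates may be proportional to the sample size $n$. The errors are independent and have a known symmetric shape with enough finite moments.

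If $h\le1/B$ for an integer $B\ge3$, every polynomial in the variances of degree below $2^{B-2}$ has an unbiased estimator based on the residuals. For variances in $[1,2]$ and $k\ge2$, their $k$-th moment can be estimated consistently if $h<1/(2+\lfloor\log_2k\rfloor)$. The rate is $n^{-1/2}$ once an arbitrarily small fraction of the observations is left out of that moment. For normal errors both conditions are sharp over the class of designs. In particular, the threshold for the coefficient of variation of the variances is $1/3$. For normal errors and variances in $[1,2]$, we also show that the minimax Wasserstein risk for the distribution of the variances, in the worst design, is asymptotically $2^{-1/h}$ up to constants and a power of $h$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{A brief review of measuring heteroscedasticity}

Consider the linear model
\begin{equation}\label{model}
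y_i=x_i'\beta+\ep_i,\qquad \ep_i=\sigma_i\xi_i,\qquad i=1,\dots,n.
\end{equation}
The design $\mb X=(x_1,\dots,x_n)'$ is a nonrandom $n\times p$ matrix of rank $p\ge1$, and $\beta\in\R^p$ is unrestricted. The $\xi_i$ are i.i.d.\ with a known symmetric law and unit variance, and we write $M_j=\E\xi_1^j$. With $\mb P=(p_{ij})=\mb I-\mb X(\mb X'\mb X)^{-1}\mb X'$, the residuals are $\hat\ep=\mb Py$ and the largest leverage is $h(\mb X)=\max_i(1-p_{ii})$.

The classical tests of $\sigma_1=\dots=\sigma_n$, such as those in \cite{BP,White}, were developed for fixed $p$. Li and Yao \cite{LY} allowed $p$ to grow in proportion to $n$ in a Gaussian design, using the squared coefficient of variation $\mb T$ of the squared residuals. Bai, Pan and Yin \cite{BPY} studied $\mb T$ for fixed designs and symmetric errors, under the alternative as well as under the null. Kotekal and Kundu \cite{KK} found the minimax testing rate against arbitrary variance profiles in nonparametric regression, by estimating a proxy for the dispersion of the variances.

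Once homoscedasticity is rejected, one wants to know how unequal the variances are. The natural summaries are
\[
m_k=\frac1n\sum_{i=1}^n\sigma_i^{2k},\qquad {\rm CV}^2=\frac{m_2}{m_1^2}-1,\qquad F_\sigma=\frac1n\sum_{i=1}^n\delta_{\sigma_i^2}.
\]
In high dimensions $\mb T$ does not provide them. For normal errors it measures the dispersion of the residual variances $\sum_jp_{ij}^2\sigma_j^2$, in which the design has mixed the $\sigma_j^2$.

For linear functions of the variances the mixing can be undone. If $h(\mb X)<1/2$, the Hadamard square $\mb P\circ\mb P$ is diagonally dominant, and inverting it gives an unbiased estimator of each $\sigma_i^2$. This estimator goes back to Hartley, Rao and Kiefer \cite{HRK} and to Rao \cite{Rao}; see \cite{CJN,DS} for high dimensions.

Less is known about nonlinear functions. Kline, Saggio and S{\o}lvsten \cite{KSS} handle products of two variances by sample splitting, assuming a bounded regression function and a design that admits the splits. Kline \cite{Kline} divides a two-way fixed effects design into independent branches and estimates as many moments of the effects as there are branches. Ben-Moshe and Genesove \cite{BG} give unbiased estimators of moments up to order four in multilevel models. We know of no earlier result that determines which nonlinear functions of unrestricted variances can be estimated in an arbitrary design.

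Our aim is to answer this question in terms of the leverage. The classical condition $h(\mb X)<1/2$ turns out to be the first of a sequence. For normal errors with variances in $[1,2]$, the moment $m_k$ can be estimated consistently in all designs with leverage at most $h$ exactly when $h$ is below the following threshold.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$k$ & $2,3$ & $4,\dots,7$ & $8,\dots,15$ & $2^{b-2},\dots,2^{b-1}-1$\\
\hline
threshold & $1/3$ & $1/4$ & $1/5$ & $1/b$\\
\hline
\end{tabular}
\end{center}
The obstruction comes from the one-way layout of Neyman and Scott \cite{NS}. Most of the work lies in showing that no design is worse, although a general design has no replicates and no graph structure.

Section 2 states the theorems and gives two examples. Section 3 contains the proofs.

\section{Main Theorems and Two Examples}

\subsection{The Main Theorems}

Let $\mathcal X_n(h)$ be the set of all designs with $n$ rows, any number of columns and $h(\mb X)\le h$. For $n\ge2B$, let $\mb X_{n,B}$ be the one-way layout in which all groups have size $B$, except the last, whose size lies between $B$ and $2B-1$. Each group has its own mean, so $h(\mb X_{n,B})=1/B$.

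The first theorem holds for every sample size. It covers all polynomials in the variances, including mixed products.

\begin{thm}\label{th1}
Let $B\ge3$ and $k\ge1$ be integers and let $M_{2k}<\infty$.
\begin{enumerate}
\item[(i)] Suppose that the rows of $\mb X$ contain $B$ disjoint bases of $\R^p$, which is the case whenever $h(\mb X)\le1/B$. If $k<2^{B-2}$, then every polynomial of degree at most $k$ in $\sigma_1^2,\dots,\sigma_n^2$ has an unbiased estimator that is a polynomial in $\hat\ep$.
\item[(ii)] If $k\ge2^{B-2}$, the errors are normal and $\mb X=\mb X_{n,B}$, then no function of $\hat\ep$ is unbiased for $\sigma_1^{2k}$.
\end{enumerate}
\end{thm}

An unbiased estimator may have an enormous variance, so we turn to accuracy. The parameter set is now
\[
\Theta=\{(\beta,\sigma):\ \beta\in\R^p,\ 1\le\sigma_i^2\le2\text{ for all }i\}.
\]
For $I\subset\{1,\dots,n\}$ put $m_k(I)=|I|^{-1}\sum_{i\in I}\sigma_i^{2k}$. Infima run over all estimators based on $(\mb X,y)$. Throughout, $c_0=1/4000$.

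\begin{thm}\label{th2}
Let $k\ge1$, $b=2+\lfloor\log_2k\rfloor$ and $M_{4k}<\infty$.
\begin{enumerate}
\item[(i)] Let $h<1/b$ and $0<\eta<1$. There is a constant $C$, depending only on $k,h,\eta$ and the law of $\xi_1$, with the following property. For $n\ge C$ and every $\mb X\in\mathcal X_n(h)$ there are a nonrandom set $I$ with $|I|\ge(1-\eta)n$ and a polynomial $\hat m_k$ in $\hat\ep$ such that, throughout $\Theta$,
\[
\E\,\hat m_k=m_k(I),\qquad \Var\,\hat m_k\le C/n.
\]
If $h\le c_0/b$, one can take $I=\{1,\dots,n\}$. If $\xi_1$ has all moments, then
\[
\frac{\hat m_k-m_k(I)}{\sqrt{\Var\,\hat m_k}}\stackrel{d}{\longrightarrow}N(0,1)
\]
along every sequence of designs and parameters with $\liminf n\Var\,\hat m_k>0$. The last condition always holds for normal errors.
\item[(ii)] If $h<1/b$, then
\[
\sup_{\mb X\in\mathcal X_n(h)}\ \inf_{\hat m}\ \sup_\Theta\ \E|\hat m-m_k|\longrightarrow0.
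\]
\item[(iii)] Let $k\ge2$, let the errors be normal, and let $\mb X=\mb X_{n,b}$, so that $h(\mb X)=1/b$. There is $c_k>0$ such that, for any nonrandom sets $I_n$ with $|I_n|\to\infty$,
\[
\liminf_{n\to\infty}\ \inf_{\hat m}\ \sup_\Theta\ P\big(|\hat m-m_k(I_n)|\ge c_k\big)\ge\frac12.
\]
\end{enumerate}
\end{thm}

The last theorem concerns the whole distribution of the variances. Let $d_W(F,F')$ be the supremum of $\int f\,d(F-F')$ over $1$-Lipschitz functions $f$, and set
\[
\mathcal R_n(h)=\sup_{\mb X\in\mathcal X_n(h)}\ \inf_{\hat F}\ \sup_\Theta\ \E\,d_W(\hat F,F_\sigma).
\]

\begin{thm}\label{th3}
Let the errors be normal. There are absolute constants $c,C>0$ such that, for $n\ge C$ and $1/n\le h\le1/3$,
\begin{equation}\label{rate}
c\Big(\frac1{\log n}+h^32^{-1/h}\Big)\le\mathcal R_n(h)\le C\Big(\frac1{\log n}+2^{-c_0/h}\Big).
\end{equation}
Moreover, for each fixed $h\in(0,1/3]$,
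\begin{equation}\label{limit}
c\,h^32^{-1/h}\le\liminf_{n\to\infty}\mathcal R_n(h)\le\limsup_{n\to\infty}\mathcal R_n(h)\le C\,2^{-1/h}.
\end{equation}
\end{thm}

\begin{remark}
For normal errors, $\mathcal R_n(h_n)\to0$ if and only if $h_n\to0$. The proof shows that the term $1/\log n$ is present even when $\beta$ is known. Not knowing $\beta$ leaves this rate unchanged when $h$ is at most a small multiple of $1/\log\log n$, and worsens it when $h$ exceeds a large multiple. For fixed $h$, the residual variances can differ from the true ones by an amount of order $h$, but only an exponentially small part of this distortion is irreparable.
\end{remark}

\begin{remark}
Several questions remain open. We do not know whether the trimming in Theorem \ref{th2}(i) can be removed for all $h<1/b$, or what the correct power of $h$ in \eqref{limit} is. We do not estimate $\Var\,\hat m_k$. We prove that suitable splits of the design exist, but give no efficient algorithm for finding them. Finally, the lower bounds that depend on the leverage use the fact that $\beta$ is unrestricted.
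\end{remark}

\subsection{Two examples}

\subsubsection{The coefficient of variation}
By Theorem \ref{th2}(ii), ${\rm CV}^2$ can be estimated consistently on $\Theta$ if $h<1/3$ and $M_8<\infty$. The reason is simple to state. Suppose that three disjoint parts of the sample, none containing $i$, give linear unbiased predictors of $x_i'\beta$. Let $u_1,u_2,u_3$ be $y_i$ minus these predictors, and let $v$ be the variance of the first predictor. Then
\[
\E\,u_1^2u_2u_3=M_4\sigma_i^4+\sigma_i^2v,\qquad \E\,u_1^3u_2=M_4\sigma_i^4+3\sigma_i^2v.
\]
Hence $u_1^2u_2(3u_3-u_1)/(2M_4)$ is unbiased for $\sigma_i^4$. Lemma \ref{split} supplies such predictors with bounded variances for nearly all $i$.

For normal errors in groups of three, no estimator of ${\rm CV}^2$ is uniformly consistent. Indeed, under the two priors used for Theorem \ref{th2}(iii) with $k=2$, the moment $m_1$ has the same limit and $m_2$ has different limits; see \eqref{numom}.

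\subsubsection{The Gaussian design}
These thresholds cannot be seen in the random design of \cite{LY}. Let $\mb X$ have i.i.d.\ standard normal entries, independent of normal errors. Let $p/n\to a<1$ and let the variances be nonrandom points of $[1,2]$.

The entry $p_{ii}$ has a beta law concentrating at $1-a$. Given $p_{ii}$, the rest of the $i$-th row of $\mb P$ is uniform on a sphere of squared radius $p_{ii}(1-p_{ii})$. Therefore
\[
s_i^2:=\sum_jp_{ij}^2\sigma_j^2=(1-a)^2\sigma_i^2+a(1-a)m_1+o(1)
\]
in $L^1$, uniformly in $i$. By Lemma \ref{cum}, $(nM_{2k})^{-1}\sum_i\hat\ep_i^{2k}$ is consistent for $n^{-1}\sum_is_i^{2k}$. Solving successively for $m_1,m_2,\dots$ gives consistent estimators of all the moments, for every $a<1$.

\section{Proof Of The Main Theorems}

Section 3.1 gives the algebraic fact behind Theorem \ref{th1}. Sections 3.2--3.4 construct and analyse $\hat m_k$. Section 3.5 prepares the lower bounds, and Section 3.6 completes the proofs.

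After a linear change of $\beta$ we may assume that $\mb X'\mb X=\mb I$. The leverage of observation $i$ is then $|x_i|^2$. We write $G(S)=\sum_{i\in S}x_ix_i'$, use $\preceq$ for the semidefinite order, and put $V=\{t\in\R^n:\mb X't=0\}$. For $t\in V$ we have $t'y=t'\ep=t'\hat\ep$. The symbol $\|\cdot\|$ denotes the operator norm of a matrix and the total variation norm of a signed measure.

\subsection{Even polynomials on the residual space}

Call a polynomial \emph{even} if it is even in each variable separately. It vanishes \emph{to order $\mu$} on a set if all its partial derivatives of order less than $\mu$ vanish there.

\begin{lemma}\label{alg}
If the rows of $\mb X$ contain $B$ disjoint bases, then every nonzero even polynomial that vanishes on $V$ has degree at least $2^{B-1}$.
\end{lemma}

\begin{proof}
We show that deleting one basis doubles the order of vanishing. Suppose that the first $p$ rows form a basis and that the remaining rows span $\R^p$. Denote the corresponding variables by $s=(s_1,\dots,s_p)$ and $t$. Then
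\[
V=\{(s,t):s_j=l_j(t),\ j=1,\dots,p\}
\]
for linearly independent linear forms $l_j$. The residual space of the remaining rows is $\tilde V=\{t:l_1(t)=\dots=l_p(t)=0\}$.

Let $q\ne0$ be even and vanish to order $\mu$ on $V$. Write $q=Q(s_1^2,\dots,s_p^2,t)$, where $Q=Q(v_1,\dots,v_p,t)$. The substitution $v_j=s_j^2$ is a local diffeomorphism where all $s_j\ne0$. Hence $Q$ vanishes to order $\mu$ at $(l_1(t)^2,\dots,l_p(t)^2,t)$ for a dense set of $t$, and so for all $t$. For $0\le r\le p$ define the ideal
\[
\mathcal J_r=\big(l_1^2,\dots,l_r^2,\ v_{r+1}-l_{r+1}^2,\dots,v_p-l_p^2\big)^\mu\subset\R[v_{r+1},\dots,v_p,t].
\]
Taylor's formula in $v$ shows that $Q_0:=Q$ belongs to $\mathcal J_0$.

For $r<p$, the variable $v_{r+1}$ is not a zero divisor modulo $\mathcal J_r$. To see this, complete $l_1,\dots,l_p$ to linear coordinates for $t$, and replace $v_j$ by the coordinate $w_j=v_j-l_j^2$ for $j>r$. The generators of $\mathcal J_r$ then do not involve $l_{r+1}$, so the quotient ring is a polynomial ring in $l_{r+1}$ over another ring. In it, $v_{r+1}=l_{r+1}^2+w_{r+1}$ is monic and hence not a zero divisor.

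Given a nonzero $Q_r\in\mathcal J_r$, we may therefore divide it by the largest possible power of $v_{r+1}$ and stay in $\mathcal J_r$. Setting $v_{r+1}=0$ then gives a nonzero $Q_{r+1}\in\mathcal J_{r+1}$. The final polynomial $Q_p(t)$ is the coefficient in $Q$ of a monomial in $v$. It is thus even and has degree at most $\deg q$. Since it lies in $(l_1^2,\dots,l_p^2)^\mu$, it vanishes to order $2\mu$ on $\tilde V$.

Start from $\mu=1$ and delete $B-1$ bases in turn. We obtain a nonzero polynomial of degree at most $\deg q$ that vanishes to order $2^{B-1}$ at the origin.
\end{proof}

\subsection{The splitting of the design}

\begin{definition}
For $I\subset\{1,\dots,n\}$, let $W_0$ be the $|I|\times n$ matrix that selects the coordinates in $I$. Matrices $W_1,\dots,W_b$ of the same size are \emph{disjoint predictors on $I$} if $W_r\mb X=W_0\mb X$ for all $r$ and, for each $i\in I$, the rows of $W_0,\dots,W_b$ indexed by $i$ have pairwise disjoint supports.
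\end{definition}

We need two published results. The first is the main theorem of Gurvits \cite{Gurvits}. The second is the two-part case of \cite[Corollary 1.5]{MSS}, after short vectors are added to make the sum equal to $\mb I$.

\begin{lemma}\label{gur}
If $A_1,\dots,A_n$ are positive semidefinite $n\times n$ matrices of trace one with sum $\mb I$, then the coefficient of $z_1\cdots z_n$ in $\det(\sum_iz_iA_i)$ is at least $n!/n^n$.
\end{lemma}

\begin{lemma}\label{mss}
If $\sum_{i\in U}w_iw_i'\preceq\mb I$ and $|w_i|^2\le\delta$ for all $i$, then $U$ can be divided into two parts, on each of which the sum of the $w_iw_i'$ is at most $(2^{-1/2}+\sqrt\delta)^2\,\mb I$.
\end{lemma}

Part (b) of the next lemma is the repeated halving argument of \cite{NOU}, and it loses a constant factor in the leverage. Part (a) loses nothing. Its first step selects large determinants through an inequality of Gurvits, as is done in \cite{NiS}.

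\begin{lemma}\label{split}
Let $b\ge1$ and $\mb X\in\mathcal X_n(h)$.
\begin{enumerate}
\item[(a)] If $h<1/b$ and $0<\eta<1$, there is $K=K(b,h,\eta)$ such that for $n\ge K$ there are $b$ disjoint predictors on a set $I$ with $|I|\ge(1-\eta)n$ and $\|W_r\|\le K$.
\item[(b)] If $h\le c_0/b$, there are $b$ disjoint predictors on $\{1,\dots,n\}$ with $\|W_r\|\le3b$ and all rows of length at most one.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases we find disjoint sets $I_1,\dots,I_N$ and, for each $a$, sets $S_{a1},\dots,S_{ab}$ with two properties. The sets $I_a,S_{a1},\dots,S_{ab}$ are pairwise disjoint, and
\begin{equation}\label{dom}
G(S_{ar})\text{ is invertible},\qquad G(I_a)\preceq K'G(S_{ar}).
\end{equation}
Put $I=\bigcup_aI_a$. For $i\in I_a$, let the $(i,j)$ entry of $W_r$ be $x_i'G(S_{ar})^{-1}x_j$ if $j\in S_{ar}$, and zero otherwise. These are disjoint predictors. The rows indexed by $i,i'\in I_a$ have inner product $x_i'G(S_{ar})^{-1}x_{i'}$. By \eqref{dom} their Gram matrix has norm at most $K'$, so $\|W_r\|^2\le NK'$.

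(a) Put $\gamma=1-bh>0$. It suffices to find, within any set $J$ with $|J|\ge\eta n$, a subset of size at least $2^{-b-1}\gamma|J|$ that satisfies \eqref{dom} with $K'=K'(b,h,\eta)$. Applying this repeatedly to the indices not yet covered ends after at most $2^{b+1}/(\gamma\eta)$ rounds.

\emph{Step 1: bases with large determinants.} Let $g=\lfloor\gamma|J|\rfloor$ and
\[
\alpha_i=b|x_i|^2+\frac{g}{|J|}1_{i\in J}\le1,\qquad u=\sum_i(1-\alpha_i)=n-bp-g.
\]
Let $A_i$ be block diagonal, with $b$ blocks $x_ix_i'$, one block $|J|^{-1}1_{i\in J}\mb I_g$ and one block $u^{-1}(1-\alpha_i)\mb I_u$. Blocks of size zero are omitted. By Lemma \ref{gur}, the coefficient of $z_1\cdots z_n$ in
\[
\det\Big(\sum_iz_ix_ix_i'\Big)^b\Big(\frac1{|J|}\sum_{i\in J}z_i\Big)^g\Big(\frac1u\sum_i(1-\alpha_i)z_i\Big)^u
\]
is at least $e^{-n}$. All coefficients of the last two factors lie in $[0,1]$. Expand the determinants by the Cauchy--Binet formula, and note that there are at most $(b+2)^n$ ways to assign the variables to the factors. It follows that there are disjoint sets $S_1,\dots,S_b,U$ with $U\subset J$, $|U|=g$ and
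\[
\prod_{r=1}^b\det G(S_r)\ge\big(e(b+2)\big)^{-n}.
\]

\emph{Step 2: bounded prediction variances.} Fix $K_1\ge1$. As long as some $i\in U$ and some $r$ satisfy $x_i'G(S_r)^{-1}x_i>K_1$, move $i$ from $U$ to $S_r$. Each move multiplies the product of the determinants by more than $1+K_1$. The product never exceeds one, because $G(S_r)\preceq\mb I$. So there are at most
\[
n\log(e(b+2))/\log(1+K_1)
\]
moves. Choose $K_1$ to make this at most $\gamma\eta n/4$. If $\gamma\eta n\ge4$, we end with $|U|\ge\gamma|J|/2$ and $x_i'G(S_r)^{-1}x_i\le K_1$ for all $i\in U$ and all $r$.

\emph{Step 3: bounded operator norms.} For $r=1,\dots,b$ in turn, put $\Gamma=100K_1G(S_r)+G(U)$. The vectors $\Gamma^{-1/2}x_i$, $i\in U$, satisfy Lemma \ref{mss} with $\delta=1/100$. Hence $U$ splits into parts $U'$ and $U''$ with $|U'|\ge|U|/2$ and $G(U')\preceq\frac23\Gamma$. Rearranging gives
\[
G(U')\preceq200K_1G(S_r)+2G(U'')\preceq200K_1G(S_r\cup U'').
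\]
Replace $S_r$ by $S_r\cup U''$ and $U$ by $U'$. Later stages only shrink $U$, so this inequality persists. After $b$ stages, $U$ is the required subset, with $K'=200K_1$.

(b) Suppose that $G(S)\succeq\alpha\mb I$ with $\alpha\ge h$. Lemma \ref{mss}, applied to the vectors $G(S)^{-1/2}x_i$, divides $S$ into two parts, each with
\[
G\succeq\tfrac12\alpha\big(1-6\sqrt{h/\alpha}\big)\mb I.
\]
Choose $\ell$ with $b<2^\ell\le2b$ and halve the whole sample $\ell$ times. Since
\[
\sum_{j<\ell}6\sqrt{2^{j+1}h}\le21\sqrt{2bh}\le\tfrac12,
\]
induction shows that every part has $G\succeq2^{-j-1}\mb I$ after $j\le\ell$ rounds. Take the $2^\ell$ final parts as the $I_a$, and any $b$ other parts as the $S_{ar}$. Then \eqref{dom} holds with $K'=4b$ and $N\le2b$. The squared row lengths are at most $4bh\le1$.
\end{proof}

\subsection{The expectation}

Let $d=2k$ and $b=2+\lfloor\log_2k\rfloor$, so that $d<2^b\le2d$. Take $b$ disjoint predictors on $I$. For $s\in\{-1,1\}^b$ put
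\[
z_s=\sum_{r=1}^bs_r2^{-r},\qquad L_s=\sum_{r=1}^bs_r2^{-r}(W_0-W_r).
\]
Since $L_s\mb X=0$, we have $L_s\hat\ep=L_s\ep$. The variables $\ep_i,(W_1\ep)_i,\dots,(W_b\ep)_i$ are independent and symmetric. Therefore
\begin{equation}\label{flip}
(L_s\ep)_i\stackrel{d}{=}z_s\ep_i+Z_i,\qquad Z_i=\sum_{r=1}^b2^{-r}(W_r\ep)_i.
\end{equation}
Changing $s$ thus changes the coefficient of $\ep_i$ and leaves the law of the added noise unchanged.

The $2^b$ numbers $z_s$ form an arithmetic progression with step $2^{1-b}$. Let $s(0),\dots,s(d)$ correspond to $d+1$ consecutive terms, in increasing order, and define
\begin{equation}\label{est}
\hat m_k=\frac1{M_d|I|}\sum_{j=0}^da_j\sum_{i\in I}(L_{s(j)}\hat\ep)_i^d,\qquad a_j=(-1)^{d-j}\binom dj\frac{2^{(b-1)d}}{d!}.
\end{equation}
The function $z\mapsto\E(z\ep_i+Z_i)^d$ is a polynomial of degree $d$ with leading coefficient $M_d\sigma_i^d$. The weights $a_j$ form the $d$-th divided difference, which extracts that coefficient. Hence
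\begin{equation}\label{unb}
\E\,\hat m_k=m_k(I),\qquad \sum_j|a_j|=\frac{2^{bd}}{d!}\le(2e)^d.
\end{equation}

\subsection{The variance and the higher cumulants}

As in \cite{BPY}, we use the bound for graph-associated matrices from \cite[Section A.4.2]{BS}.

\begin{lemma}\label{graph}
Consider a two-edge connected multigraph. Each vertex carries an index taking at most $n$ values, and each edge $e$ carries a matrix $T_e$ of matching size. Multiply, over all edges, the entries of $T_e$ at the indices of the endpoints, and sum over all indices. The result is at most $n\prod_e\|T_e\|$ in absolute value.
\end{lemma}

\begin{lemma}\label{cum}
Let $d$ be even, $\ell\ge2$, $M_{\ell d}<\infty$ and $\sigma_i^2\le2$. Let $L_1,\dots,L_\ell$ have $n$ columns, at most $n$ rows and norm at most $K$. Then the joint cumulant of the $\ell$ variables $\sum_i(L_a\ep)_i^d$ is at most $Cn$ in absolute value. The constant $C$ depends only on $d,\ell,K$ and the law of $\xi_1$.
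\end{lemma}

\begin{proof}
Put $T_a=L_a\,{\rm diag}(\sigma_1,\dots,\sigma_n)$. By the formula of Leonov and Shiryaev \cite{LS}, the joint cumulant of $(T_1\xi)_{i_1}^d,\dots,(T_\ell\xi)_{i_\ell}^d$ is a sum over those partitions of the $\ell\times d$ array of factors that connect all its rows. Each partition contributes the product, over its blocks $A$, of
\[
\kappa_{|A|}\sum_{j=1}^n\ \prod_{(a,c)\in A}(T_a)_{i_aj},
\]
where $\kappa_r$ is the $r$-th cumulant of $\xi_1$. By symmetry only blocks of even size contribute.

Fix a partition and sum over $i_1,\dots,i_\ell$. Up to the factors $\kappa_{|A|}$, the result is a sum as in Lemma \ref{graph}. The graph has a vertex for each row and each block, and an edge for each entry of the array. It is connected and all its degrees are even, so it is two-edge connected. Lemma \ref{graph} bounds the sum by $n(\sqrt2K)^{\ell d}$.
\end{proof}

\subsection{Indistinguishable variance profiles}

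The lower bounds compare two priors, as in \cite{LNS}. Suppose that two priors on $\Theta$ give laws of $y$ within total variation distance $\delta$. Suppose also that a functional $\theta$ has prior means at least $\Delta$ apart and prior variances at most $w$. Use an estimator $\hat\theta$ to decide which prior mean is nearer. The two error probabilities add up to at least $1-\delta$, so Chebyshev's inequality gives
\begin{equation}\label{two}
\sup_\Theta P\big(|\hat\theta-\theta|\ge\Delta/4\big)\ge\frac{1-\delta}2-\frac{16w}{\Delta^2}.
\end{equation}

Let $B\ge3$ and $D=2^{B-2}$. The product below is even, so it defines a homogeneous polynomial $R(\tau_1,\dots,\tau_B)$ of degree $D$:
\[
R(t_1^2,\dots,t_B^2)=\prod_{s_2,\dots,s_B=\pm1}(t_1+s_2t_2+\dots+s_Bt_B).
\]
This is the equation of the coordinate-wise square of a hyperplane; see \cite{DGK}. Since $D$ is even, each $\tau_j^D$ has coefficient one in $R$.

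\begin{lemma}\label{prior}
Let $\psi$ be a probability measure on $[1,2]^B$ and let $Q$ be a polynomial. Suppose that the distributional derivative $\nu=(QR)(-\partial)\psi$ is a nonzero finite signed measure. Then $\pi_\pm=\nu_\pm/\|\nu_+\|$ are probability measures.

In the design $\mb X_{n,B}$ with normal errors, draw the variance vectors of all groups but the last independently from $\pi_+$, or independently from $\pi_-$. Give the last group unit variances. Then there is a prior on $\beta$ under which the two laws of $y$ are within total variation distance $1/n$.
\end{lemma}

\begin{proof}
If $\sum_jt_j=0$, then $R(t_1^2,\dots,t_B^2)=0$. By homogeneity,
\begin{equation}\label{zero}
\int e^{-\sum_jv_jt_j^2/2}\,d\nu(v)=(QR)\Big(-\frac{t_1^2}2,\dots,-\frac{t_B^2}2\Big)\int e^{-\sum_jv_jt_j^2/2}\,d\psi(v)=0.
\end{equation}
Taking $t=0$ gives $\|\nu_+\|=\|\nu_-\|$. Taking general $t$ shows that, within a group, the vector of differences $\zeta=(\ep_j-\ep_1)_{j=2}^B$ has the same law under $\pi_+$ and $\pi_-$.

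Let the group means be independent and uniform on $[-A,A]$, independently of everything else. The data of a group with mean $\mu$ are equivalent to $(\mu+\ep_1,\zeta)$. The law of this pair is within $\E|\ep_1|/(2A)\le1/A$ of the law of $(\mu,\zeta)$, which is the same for both priors. The total distance is therefore at most $2n/A$. Take $A=2n^2$.
\end{proof}

For $k\ge D$, take $\psi$ with a smooth density compactly supported in $(1,2)^B$, and take $Q=(\tau_1+\dots+\tau_B)^{k-D}$. Then $QR$ is homogeneous of degree $k\ge2$, and each $\tau_j^k$ has coefficient one in it. Integration by parts gives
\begin{equation}\label{numom}
\int v_j^k\,d\nu=k!,\qquad\int v_j\,d\nu=0,\qquad j=1,\dots,B.
\end{equation}
For Theorem \ref{th3} we need a choice of $\nu$ whose size is controlled.

\begin{lemma}\label{osc}
Let $\omega=256B^2D$ and $f(v)=\cos(\pi\omega(v-1)/2)$. There is a measure $\nu$ as in Lemma \ref{prior} with $\|\nu_+\|\le1$ and $\sum_{j=1}^B\int f(v_j)\,d\nu\ge1/2$.
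\end{lemma}

\begin{proof}
With $\tau_j=t_j^2$ we have $R=\prod_{a=1}^D(\tau_1-\rho_a)$, where the $\rho_a$ are the squares $(t_2\pm t_3\pm\dots\pm t_B)^2$. Since $R$ is monic in $\tau_1$, division gives $\tau_1^{2D}=QR+\Lambda$. Here $\Lambda$ is a homogeneous polynomial of degree $2D$ in $\tau$, of degree less than $D$ in $\tau_1$. Newton's interpolation formula gives
\[
\Lambda=\sum_{a=0}^{D-1}H_{2D-a}(\rho_1,\dots,\rho_{a+1})\prod_{c=1}^a(\tau_1-\rho_c),
\]
where $H_{2D-a}$ is the sum of all $\binom{2D}a$ monomials of degree $2D-a$ in its arguments.

For a polynomial in $\tau_1,t_2,\dots,t_B$, let $[\,\cdot\,]$ be the sum of the absolute values of its terms at $\tau_1=\omega$ and $t_j=\sqrt{4D}$. This norm is submultiplicative, and $[\rho_a]\le4DB^2=\omega/64$. Hence
\begin{equation}\label{rem}
[\Lambda]\le\sum_{a<D}\binom{2D}a\Big(\frac\omega{64}\Big)^{2D-a}(2\omega)^a\le8^{-D}\omega^{2D}.
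\end{equation}

For $\lambda\ge4D$, let $\psi_\lambda$ be the law of one plus the sum of $2D$ independent uniform variables on $[0,2/\lambda]$. It is supported in $[1,2]$. For $a\le2D$ its $a$-th derivative is a signed measure of norm at most $\lambda^a$. Moreover,
\[
\nu_0:=\omega^{-2D}\partial^{2D}\psi_\omega=4^{-D}\sum_{j=0}^{2D}(-1)^j\binom{2D}j\delta_{1+2j/\omega}
\]
has norm one and total mass zero, and $\int f\,d\nu_0=1$.

Take $\psi=\psi_\omega\otimes\psi_{4D}^{\otimes(B-1)}$ and $\nu=\omega^{-2D}(QR)(-\partial)\psi$. By \eqref{rem}, $\nu$ differs from $\nu_0\otimes\psi_{4D}^{\otimes(B-1)}$ by at most $8^{-D}$ in norm. Thus $\|\nu_+\|=\|\nu\|/2\le1$, and
\[
\sum_j\int f(v_j)\,d\nu\ge1-B8^{-D}\ge\tfrac12.\qedhere
\]
\end{proof}

\subsection{The proof of the main theorems}

\begin{proof}[Proof of Theorem \ref{th1}]
(i) We first check that $h(\mb X)\le1/B$ gives $B$ disjoint bases. This is known for frames; see \cite{BCPS}. By Edmonds' theorem \cite{Edmonds}, the bases exist if every set $A$ of rows satisfies $n-|A|\ge B(p-{\rm rank}\,A)$. Let $\Pi$ project onto the orthogonal complement of the span of $A$. Then
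\[
p-{\rm rank}\,A=\sum_{i\notin A}|\Pi x_i|^2\le(n-|A|)/B,
\]
as required.

Now let $1\le j\le k$, so that $2j<2^{B-1}$. By Lemma \ref{alg}, evaluations at points of $V$ span the dual of the space of even homogeneous polynomials of degree $2j$. So each coefficient of such a polynomial is a fixed finite linear combination of its values on $V$. Apply this to
\[
\E(t'\ep)^{2j}=\sum_{\alpha_1+\dots+\alpha_n=j}(2j)!\prod_{i=1}^n\frac{M_{2\alpha_i}\sigma_i^{2\alpha_i}t_i^{2\alpha_i}}{(2\alpha_i)!}.
\]
The even moments are known and positive, and $t'\ep=t'\hat\ep$ on $V$. Hence each monomial $\prod_i\sigma_i^{2\alpha_i}$ is the expectation of a linear combination of powers $(t'\hat\ep)^{2j}$.

(ii) Let the variances $v$ of the first group vary, and set all others equal to one. Take $\nu$ as in \eqref{numom}. The residuals are functions of the differences within groups, so by \eqref{zero} their law integrates to zero against $\nu$.

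Suppose that $\phi(\hat\ep)$ is unbiased for $v_1^k$. For $v\in[1,2]^B$, the density of $\ep$ is at most $2^{B/2}$ times its density at $v=(2,\dots,2)$, so Fubini's theorem applies. It gives $0=\int\E_v\phi\,d\nu=k!$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
(i) Take the predictors of Lemma \ref{split} and the estimator \eqref{est}. It is unbiased by \eqref{unb}. The matrices $L_s$ have bounded norms. By Lemma \ref{cum}, the $\ell$-th cumulant of $\hat m_k$ is therefore $O(n^{1-\ell})$ whenever $M_{2k\ell}<\infty$.

The case $\ell=2$ is the variance bound. If $n\Var\,\hat m_k$ stays away from zero, the standardized cumulants of order $\ell\ge3$ are $O(n^{1-\ell/2})$. Asymptotic normality follows by the method of moments.

For normal errors, note that $\hat m_k$ is a homogeneous polynomial of degree $d$ in $\xi$. Gaussian integration by parts gives ${\rm Cov}(\hat m_k,|\xi|^2)=d\,\E\hat m_k\ge d$. Since $\Var|\xi|^2=2n$, we obtain $\Var\,\hat m_k\ge d^2/(2n)$.

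(ii) We have $|m_k(I)-m_k|\le2^k\eta$. By (i), the upper limit of the risk is at most $2^k\eta$, and $\eta$ is arbitrary.

(iii) Here $b\ge3$ and $k\ge2^{b-2}$. Use Lemma \ref{prior} with $B=b$ and the measure in \eqref{numom}. The prior means of $m_k(I_n)$ differ by $k!/\|\nu_+\|+O(1/|I_n|)$, and its prior variances are $O(1/|I_n|)$. Now apply \eqref{two}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
All constants in this proof are absolute.

\emph{Upper bounds.} We pass from moments to distributions as in \cite{KV}. By Jackson's theorem, a $1$-Lipschitz function on $[1,2]$ that vanishes at $1$ is uniformly within $C/k$ of a polynomial of degree $k$. This polynomial is bounded on $[1,2]$, so its Chebyshev expansion shows that its coefficients are at most $C^k$ in absolute value. Given estimators $\hat m_1,\dots,\hat m_k$, choose a probability measure $\hat F$ on $[1,2]$ that minimizes $\sum_{j\le k}|\int v^j\,d\hat F-\hat m_j|$. Then
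\begin{equation}\label{mom}
\E\,d_W(\hat F,F_\sigma)\le\frac Ck+C^k\sum_{j=1}^k\E|\hat m_j-m_j|.
\end{equation}

For fixed $h$, put $b=\lceil1/h\rceil-1\ge2$ and $k=2^{b-1}-1$. Then $h<1/b$, and Theorem \ref{th2}(ii) applies to every $j\le k$. Letting $n\to\infty$ in \eqref{mom} proves the upper bound in \eqref{limit}.

For \eqref{rate} we may assume $h\le c_0/2$, since $d_W\le1$ for measures on $[1,2]$. Let
\[
k=\big\lfloor\min(c_1\log n,\ 2^{c_0/h-2})\big\rfloor
\]
with a small constant $c_1$. For $j\le k$, put $d=2j$ and $b=2+\lfloor\log_2j\rfloor\le c_0/h$. Build $\hat m_j$ from the predictors in Lemma \ref{split}(b). Then $\|L_s\|\le4b$, and each $(L_s\ep)_i$ is normal with variance at most $8$. The Gaussian Poincar\'e inequality gives
\[
\Var\sum_i(L_s\ep)_i^d\le2\|L_s\|^2d^2\sum_i\E(L_s\ep)_i^{2d-2}\le32\,b^2d^2\,8^dM_{2d}\,n.
\]
Since $M_{2d}\le2^dd!\le d2^dM_d^2$, it follows from \eqref{unb} that $\E(\hat m_j-m_j)^2\le C^j/n$. For small $c_1$, the last term of \eqref{mom} is then at most $n^{-1/4}$. This proves the upper bound in \eqref{rate}.

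\emph{The lower bound $1/\log n$.} Take any design and $\beta=0$. Let $T=\lceil2\log_2n\rceil$ and
\[
\nu=2^{-T}\sum_{j=0}^T(-1)^j\binom Tj\delta_{1+j/T}.
\]
Let $\varphi_v$ be the $N(0,v)$ density. The heat equation and the norms of the Hermite polynomials give, for $v\ge1$,
\[
\|\partial_v^T\varphi_v\|_{L^1}=2^{-T}\|\varphi_v^{(2T)}\|_{L^1}\le2^{-T}\sqrt{(2T)!}\le T^T.
\]
Integration against $\nu$ is, up to sign, $2^{-T}$ times a $T$-th difference with step $1/T$. Hence $\|\int\varphi_v\,d\nu\|_{L^1}\le2^{-T}\le n^{-2}$.

Draw the variances i.i.d.\ from $2\nu_+$, or i.i.d.\ from $2\nu_-$. The two laws of $y$ are within $1/n$ of each other. The functional $\int\cos(\pi T(v-1))\,dF_\sigma$ equals $1$ under the first prior and $-1$ under the second. Its integrand is $\pi T$-Lipschitz, so \eqref{two} gives $\mathcal R_n(h)\ge c/\log n$.

\emph{The lower bound $h^32^{-1/h}$.} Let $B=\lceil1/h\rceil\ge3$. It suffices to prove $\mathcal R_n(h)\ge cB^{-3}2^{-B}$. If $n<2000B^3$, this follows from the preceding bound.

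Otherwise take $\mb X_{n,B}\in\mathcal X_n(h)$, the priors from Lemmas \ref{prior} and \ref{osc}, and $\theta=\int f\,dF_\sigma$. There are at least $n/(2B)$ groups with random variances. So the prior means of $\theta$ differ by at least $1/(4B)$, while its prior variances are at most $B/n$. By \eqref{two}, every estimator of $\theta$ has maximal mean absolute error at least $c/B$. Since $f$ is $(\pi\omega/2)$-Lipschitz and $\omega=64B^22^B$,
\[
\mathcal R_n(h)\ge\frac{c}{B\omega}\ge c'B^{-3}2^{-B}.
\]
The two lower bounds together give the left sides of \eqref{rate} and \eqref{limit}.
\end{proof}

\end{document}
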